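\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[text={6.5in,9.2in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\CF{\mathrm{CF}}
\def\od{\stackrel{\mathrm{def}}{=}}
\def\Lk{\operatorname{Lk}}
\def\Int{\operatorname{int}}
\def\conv{\operatorname{conv}}

\begin{document}

\begin{center}
\textbf{\Large Cycles in the neural ideal and convexity of neural codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code is \emph{convex} if it records the regions cut out by a family of open convex sets. Each pseudo-monomial in its neural ideal says that an intersection of these sets is empty or is covered by other sets. We study the cycles formed by these relations, which are of two kinds, \emph{directed} and \emph{mixed}. Our main result is that a code defined by pseudo-monomials with no mixed cycle is both open and closed convex, and stays so when non-maximal codewords are added. This signature can be tested in polynomial time. It yields the convexity of all max intersection-complete codes and of large families beyond them. It is also optimal, in that it contains every signature of convexity that survives the deletion of generators and factors. For codes defined by pseudo-monomials with no directed cycle, we show that open, closed and polytope convexity coincide and are decidable. If, in addition, each pseudo-monomial involves a neuron of its own, then the code is convex exactly when it has no local obstruction, and this can be decided in polynomial time.

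\medskip
\noindent\textbf{Keywords:} convex codes, neural ideal, canonical form, local obstructions, polytopes, autarkies

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}\label{sec:intro}

Place cells and many sensory neurons fire when the stimulus lies in a roughly convex region, called a receptive field. The firing patterns of a population of such neurons form a \emph{convex code}. The fields are often unknown while the patterns can be observed, so one would like to recognize convexity from the code alone \cite{MRC,neural-ring}.

Curto, Gross, Jeffries, Morrison, Rosen, Shiu and Youngs \cite{signatures} approached this problem through \emph{algebraic signatures}: conditions on the generators $x_\sigma\prod_{j\in\tau}(1-x_j)$ of the neural ideal that force convexity or rule it out. Their main positive signature is that $|\tau|\le 1$ throughout the canonical form. It characterizes intersection-complete codes, which are convex by the theorem of Cruz, Giusti, Itskov and Kronholm on max intersection-complete codes \cite{CGIK}. They asked how the signature might be generalized, and observed that $|\tau|\le2$ does not work.

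A signature for max intersection-completeness has since been found \cite{factor}, and convexity has been settled for codes with three maximal codewords and for many with four \cite{three,four}. To our knowledge, however, max intersection-completeness has remained the broadest general combinatorial condition known to imply convexity. Meanwhile the reasons for \emph{non}-convexity have multiplied. Besides local obstructions \cite{no-go}, they include sunflowers and wheels \cite{sunflowers,LSW,wheels}, links that cannot be the nerve of a convex union \cite{CFS,JN}, and non-representable oriented matroids \cite{KLR}.

We show that every failure of convexity, whatever its cause, requires one simple configuration among the generators: a \emph{mixed cycle}. Generators with large $|\tau|$ are harmless in themselves, and what matters is how they link up. The proof rests on a new construction of convex realizations.

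Section~\ref{sec:background} reviews neural codes and defines cycles. Section~\ref{sec:main-results} states the results, and Section~\ref{sec:first-examples} illustrates them. Section~\ref{sec:obstructions} extracts local obstructions from cycles. Section~\ref{sec:convex} constructs convex realizations and completes the proofs. Section~\ref{sec:examples} collects the signatures and applies them to further families of codes.

\subsection{Background}\label{sec:background}

A \emph{neural code} is a collection $\C$ of subsets of $[n]=\{1,\dots,n\}$, called \emph{codewords}. We identify a subset with its $0/1$ vector, abbreviate $\{1,3,4\}$ to $134$, and always assume $\emptyset\in\C$. The simplicial complex $\Delta(\C)$ consists of all subsets of codewords. The code is \emph{$\cap$-complete} if it is closed under intersection, and \emph{max $\cap$-complete} if it contains all intersections of maximal codewords.

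\subsubsection*{Convex codes}
Sets $U_1,\dots,U_n\subseteq\R^d$ \emph{realize} $\C$ if $\C$ is the collection of all sets $\{i\mid p\in U_i\}$ with $p\in\R^d$. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$, and we allow $U_i$ to be empty. A code is \emph{convex} if it is realized by open convex sets, and \emph{closed convex} if it is realized by closed convex sets. Neither property implies the other \cite{CGIK}. We call a code \emph{polytopal} if it is realized both by a family of convex polytopes and by the family of their interiors. A polytopal code is thus both convex and closed convex.

The \emph{nerve} of a finite family of sets is the complex of subfamilies with non-empty intersection. By the Nerve Lemma \cite{Bjorner}, the nerve is homotopy equivalent to the union in each of the following cases: the sets are compact and convex; they are relatively open convex subsets of a convex set; or they are subcomplexes of a simplicial complex and all their non-empty intersections are contractible.

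Let $\sigma,\tau$ be disjoint and non-empty. Suppose that every codeword containing $\sigma$ meets $\tau$, and that $\sigma\cup\{j\}\in\Delta=\Delta(\C)$ for all $j\in\tau$. The pair $(\sigma,\tau)$ is a \emph{local obstruction} if
$$\Lk_\sigma(\Delta|_{\sigma\cup\tau})=\{\omega\subseteq\tau\mid\sigma\cup\omega\in\Delta\}$$
is not contractible. A code with a local obstruction is neither convex nor closed convex \cite{CGIK,MRC,no-go}.

\subsubsection*{Pseudo-monomials}
A \emph{pseudo-monomial} is a polynomial
$$f=\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)\in\F_2[x_1,\dots,x_n],\qquad \sigma\cap\tau=\emptyset .$$
We call the elements of $\sigma=\sigma(f)$ the \emph{tails} of $f$, the elements of $\tau=\tau(f)$ its \emph{heads}, and both together its \emph{neurons}. Since $\emptyset$ is always a codeword, we assume that $f$ has a tail. A set $\Phi$ of pseudo-monomials \emph{defines} the code
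$$\C(\Phi)\od\{c\subseteq[n]\mid f(c)=0\text{ for all }f\in\Phi\}.$$
The code realized by $U_1,\dots,U_n$ is contained in $\C(\Phi)$ exactly when
\begin{equation}\label{eq:RF}
U_{\sigma(f)}\subseteq\bigcup_{j\in\tau(f)}U_j\qquad\text{for all }f\in\Phi .
\end{equation}

The \emph{neural ideal} $J_\C$ is generated by the pseudo-monomials vanishing on $\C$. Those that are minimal under divisibility form the \emph{canonical form} $\CF(J_\C)$ \cite{neural-ring}. Every set of pseudo-monomials generating $J_\C$ defines $\C$. Our results hold for any defining set, so they apply to the canonical form but do not require computing it.

\subsubsection*{Cycles}

\begin{definition}\label{def:cycle}
A \emph{cycle} in $\Phi$ is a cyclic sequence $f_1,i_1,f_2,i_2,\dots,f_r,i_r$, with $r\ge2$, of distinct elements $f_k\in\Phi$ and distinct neurons $i_k$, such that each $i_k$ is a head of one of $f_k,f_{k+1}$ and a tail of the other. The cycle is \emph{directed} if, for every $k$, one of $i_{k-1},i_k$ is a head of $f_k$ and the other is a tail of $f_k$. Otherwise it is \emph{mixed}.
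\end{definition}

A cycle uses $r$ heads and $r$ tails in total. A mixed cycle therefore passes through two heads of some element, and through two tails of another. For example, $x_1(1-x_2)$ and $x_2(1-x_1)$ form a directed cycle, while $x_3(1-x_1)(1-x_2)$ and $x_1x_2$ form a mixed one.

If $\Phi$ has no directed cycle, the neurons can be ordered so that in each element of $\Phi$ the tails precede the heads. To see this, draw an arc from each tail of each element to each of its heads. A shortest directed circuit of arcs cannot use one element twice, since that element would provide a shortcut. It would therefore give a directed cycle in $\Phi$.

Some elements of $\Phi$ are irrelevant to convexity, because their relations can be satisfied by making certain fields very large. We set these aside.

\begin{definition}\label{def:core}
A set $T\subseteq[n]$ is a \emph{trap} if every $f\in\Phi$ with a tail in $T$ has a head in $T$. A union of traps is a trap, so there is a largest trap $T$. The \emph{core} of $\Phi$ is the set of elements with no head in $T$, or equivalently with no neuron in $T$.
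\end{definition}

To compute the largest trap, start with $[n]$ and repeatedly discard the tails of an element none of whose heads remain.

\subsection{Summary of main results}\label{sec:main-results}

\paragraph{Detecting convex codes.}
Our main theorem places no restriction on the degrees of the pseudo-monomials, on the sizes of their sets $\tau$, or on directed cycles.

\begin{theorem}\label{thm:main}
Let $\C=\C(\Phi)$, and suppose that the core of $\Phi$ has no mixed cycle. Then every code $\D$ with $\C\subseteq\D\subseteq\Delta(\C)$ is polytopal. In particular, $\C$ is convex and closed convex. The hypothesis can be tested in time polynomial in $n$ and $|\Phi|$.
\end{theorem}

If $\Phi$ contains no monomial, its core is empty. If $|\tau(f)|\le1$ for all $f\in\Phi$, no cycle can use two heads of one element. So Theorem~\ref{thm:main} contains the signatures B-1, B-2 and B-4 of \cite{signatures}.

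It also contains the convexity of max $\cap$-complete codes \cite[Theorem 1.2]{CGIK}, and with it the remaining signature B-3. Given such a code $\D$, let $\C$ consist of $\emptyset$ and the intersections of maximal codewords. Then $\C$ is $\cap$-complete, so $|\tau|\le1$ throughout $\CF(J_\C)$ by \cite[Theorem 1.9]{signatures}. Example~\ref{ex:first} and Section~\ref{sec:examples} show that the theorem goes well beyond these cases.

\paragraph{Optimality of the signature.}
A convex code may have mixed cycles. Nevertheless, the absence of mixed cycles is the weakest possible signature of its kind, in the following sense. A \emph{reduction} of $\Phi$ is obtained by deleting some elements and deleting some factors from the others. Any element left without a tail is then multiplied by the variable $x_0$ of one new neuron, so that $\emptyset$ remains a codeword. Conditions such as $|\tau|\le k$ pass from $\Phi$ to its reductions.

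\begin{theorem}\label{thm:optimal}
For any set $\Phi$ of pseudo-monomials, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Phi$ has no mixed cycle;
\item[(2)] every reduction of $\Phi$ defines a convex code;
\item[(3)] every reduction of $\Phi$ defines a closed convex code;
\item[(4)] no reduction of $\Phi$ defines a code with a local obstruction.
\end{enumerate}
\end{theorem}

Thus any condition on $\Phi$ that guarantees convexity and is inherited by reductions is a special case of (1).

\paragraph{Detecting non-convex codes.}
When the core has no directed cycle, an exact statement holds without deleting factors. A neuron is \emph{private} to $f\in\Phi$ if it is a neuron of $f$ and of no other element of $\Phi$.

\begin{theorem}\label{thm:exact}
Suppose that the core of $\Phi$ has no directed cycle. The following are equivalent:
\begin{enumerate}
\item[(1)] the core of $\Phi$ has no cycle;
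\item[(2)] every subset of $\Phi$ defines a convex code;
\item[(3)] no subset of $\Phi$ defines a code with a local obstruction.
\end{enumerate}
If moreover every element of $\Phi$ has a private neuron, these are also equivalent to each of:
\begin{enumerate}
\item[(4)] $\C(\Phi)$ is convex;
\item[(5)] $\C(\Phi)$ has no local obstruction.
\end{enumerate}
\end{theorem}

The obstructions in the proof come from cohomology spheres whose dimension is found by counting neurons and pseudo-monomials. They can lie in the intermediate degrees that the signatures of \cite{signatures} do not reach (Example~\ref{ex:spheres}).

\paragraph{The role of directed cycles.}
Mixed cycles are needed for a code to be non-convex. Directed cycles are needed for the different notions of convexity to disagree. Call a realization \emph{stable} if all families of convex sets sufficiently close to it in Hausdorff distance realize the same code.

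\begin{theorem}\label{thm:acyclic}
Suppose that $\Phi$ has no directed cycle, and let $d\ge1$. The following are equivalent:
\begin{enumerate}
\item[(1)] $\C(\Phi)$ is realized by open convex sets in $\R^d$;
\item[(2)] $\C(\Phi)$ is realized by closed convex sets in $\R^d$;
\item[(3)] $\C(\Phi)$ has a stable realization by polytopes in $\R^d$, each full-dimensional or empty.
\end{enumerate}
There is an algorithm that decides, given such a $\Phi$, whether $\C(\Phi)$ is convex.
\end{theorem}

For this class of codes, Theorem~\ref{thm:acyclic} answers the questions of whether convexity is decidable \cite{CFS} and whether polytopes suffice \cite{KLR}. The closest earlier results are due to Jeffs and Novik \cite[Proposition 4.2]{JN}, who showed that open sets, closed sets and polytopes give the same nerves of covers of a single convex set, and to Bukh and Jeffs \cite{BJ}, who proved decidability in the plane.

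\subsection{Examples illustrating main results}\label{sec:first-examples}

\begin{example}[Theorem~\ref{thm:main}]\label{ex:first}
Let
$$\Phi=\{x_1(1-x_2)(1-x_3),\ x_2(1-x_1),\ x_3(1-x_1),\ x_2x_4,\ x_3x_5\}.$$
Then $\C(\Phi)=\{\emptyset,4,5,12,13,45,123,125,134\}$. This code is not max $\cap$-complete, since it omits $125\cap134=1$. Only the two monomials have two tails, and they lie on no cycle because $4$ and $5$ are never heads. Hence there is no mixed cycle, and the code is convex.
\end{example}

\begin{example}[Theorem~\ref{thm:exact}]\label{ex:second}
Let
$$\Phi=\{x_5(1-x_1)(1-x_2),\ x_1x_3x_7,\ x_6(1-x_3)(1-x_4),\ x_2x_4x_8\}.$$
This set is its own core, it has no directed cycle, and each element has a private neuron. There is a cycle through the neurons $1,3,4,2$, so $\C(\Phi)$ is not convex. Indeed, the only codewords containing $5678$ are $145678$ and $235678$, so $U_{5678}$ is disconnected in any open realization.
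\end{example}

The next example shows that the hypothesis of Theorem~\ref{thm:exact} cannot be dropped.

\begin{example}[Both kinds of cycle]\label{ex:both}
Let $\Phi$ consist of
$$f=x_1(1-x_3)(1-x_4),\quad g=x_2x_4(1-x_5),\quad h=x_3x_5(1-x_2),\quad m=x_1x_2x_5 .$$
It has the mixed cycle $f,3,h,2,g,4$ and the directed cycle $g,5,h,2$. One finds $\C(\Phi)=\C_0\cup\{2,5,25,235,245\}$, where
$$\C_0=\{\emptyset,3,4,13,14,23,34,45,123,134,145,2345\}$$
is the non-convex code without local obstructions from \cite{LSW}. The code $\C(\Phi)$ contains $\C_0$ and has the same simplicial complex, so it has no local obstruction either. It is not convex, because replacing $U_2$ by $U_2\cap U_3$ and $U_5$ by $U_4\cap U_5$ turns a realization of $\C(\Phi)$ into one of $\C_0$.

Every proper subset of $\Phi$ defines a convex code by Theorem~\ref{thm:main}: a mixed cycle needs all of $f,g,h$, and without $m$ the core is empty. So condition (3) of Theorem~\ref{thm:exact} holds while condition (2) fails.
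\end{example}

\section{Detecting local obstructions}\label{sec:obstructions}

We obtain local obstructions from cycles in two ways: by deleting factors in Section~\ref{sec:disconnect}, and without deleting factors in Section~\ref{sec:spheres}.

\subsection{Mixed cycles and disconnected fields}\label{sec:disconnect}

\begin{lemma}\label{lem:disconnect}
If $\Phi$ has a mixed cycle, then some reduction of $\Phi$ defines a code with a local obstruction.
\end{lemma}

\begin{proof}
Let $f_1,i_1,\dots,f_r,i_r$ be the cycle. Keep only $f_1,\dots,f_r$, and in $f_k$ keep only the factors belonging to $i_{k-1}$ and $i_k$. Call their product $q_k$. A set containing the new neuron $0$ is a codeword of this reduction exactly when every $q_k$ vanishes on it.

Neuron $i_k$ has opposite factors in $q_k$ and $q_{k+1}$, and at any $0/1$ vector exactly one of these vanishes. So exactly $r$ factors vanish in total, and all $r$ products vanish if and only if each has exactly one vanishing factor. There are two ways to achieve this: either every $i_k$ kills $q_k$, or every $i_k$ kills $q_{k+1}$.

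Since the cycle is mixed, some $q_k$ equals $(1-x_i)(1-x_j)$. Every codeword containing $0$ then contains exactly one of $i,j$, and both cases occur. Hence $(\{0\},\{i,j\})$ is a local obstruction, with a link consisting of two points.
\end{proof}

This is the obstruction recorded by signature A-1 of \cite{signatures}.

\subsection{Saturated sets and spheres}\label{sec:spheres}

Call a set of pseudo-monomials \emph{saturated} if every head of one of its elements is a tail of one of its elements.

\begin{lemma}\label{lem:core}
The core of $\Phi$ is saturated, and it contains the core of every subset of $\Phi$.
\end{lemma}

\begin{proof}
Let $T$ be the largest trap, and let $j$ be a head of an element of the core. Then $j\notin T$, so $T\cup\{j\}$ is not a trap. Thus some $g\in\Phi$ has a tail but no head in $T\cup\{j\}$. This $g$ lies in the core and has no tail in $T$, so $j$ is a tail of $g$. The second claim holds because $T$ is a trap for every subset of $\Phi$.
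\end{proof}

\begin{proposition}\label{prop:sphere}
Suppose that $\Lambda\subseteq\Phi$ is saturated and has a cycle but no directed cycle. Then some subset of $\Lambda$ defines a code with a local obstruction. If every element of $\Phi$ has a private neuron, then $\C(\Phi)$ itself has a local obstruction.
\end{proposition}

The proof requires two lemmas. For a set $\Theta$ of pseudo-monomials, let $H(\Theta)$ be the set of neurons that occur in $\Theta$ both as a head and as a tail, and put
$$e(\Theta)\od|H(\Theta)|-|\Theta| .$$
Up to sign, this is a variant of the deficiency of a set of clauses \cite{Kullmann}.

\begin{lemma}\label{lem:critical}
Let $\Lambda$ be saturated and have a cycle. There is a non-empty saturated $\Theta\subseteq\Lambda$ with $e(\Theta)\ge0$ such that, for every non-empty $\Psi\subsetneq\Theta$, some neuron of $H(\Theta)$ occurs in $\Psi$ as a head or as a tail, but not as both.
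\end{lemma}

\begin{proof}
Any subset of a saturated set can be enlarged within that set to a saturated one without decreasing $e$. Indeed, if $j$ is a head but not yet a tail, add an element with tail $j$. This adds one element and puts $j$ into $H$.

The elements of a cycle form a set with $e\ge0$. So $\Lambda$ has a non-empty saturated subset with $e\ge0$, and we let $\Theta$ be a minimal one.

Suppose that a non-empty $\Psi\subsetneq\Theta$ violates the conclusion. Every head in $\Psi$ lies in $H(\Theta)$, so $\Psi$ is saturated, and $e(\Psi)<0$ by minimality. The neurons of $H(\Theta)\setminus H(\Psi)$ do not occur in $\Psi$ at all, so they lie in $H(\Theta\setminus\Psi)$. Therefore
$$e(\Theta\setminus\Psi)\ge e(\Theta)-e(\Psi)>e(\Theta).$$
Enlarge $\Theta\setminus\Psi$ within $\Theta$ to a saturated set $\Theta'$ with $e(\Theta')>e(\Theta)$. Then $\Theta'\ne\Theta$, which contradicts minimality.
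\end{proof}

For non-empty $\rho\subseteq[n]$, let $Y_\C(\rho)$ be the simplicial complex whose faces are the chains of codewords containing $\rho$. The following fact is essentially the good-cover construction of \cite{CFS}. We include its short proof.

\begin{lemma}\label{lem:trunk}
If $\C$ has no local obstruction, then every non-empty $Y_\C(\rho)$ is contractible.
\end{lemma}

\begin{proof}
Use downward induction on $|\rho|$. If $\rho\in\C$, the complex is a cone. Otherwise let $\tau=\{j\notin\rho\mid\rho\cup\{j\}\in\Delta(\C)\}$. Every codeword containing $\rho$ meets $\tau$. Considering the least member of a chain, we see that the subcomplexes $Y_\C(\rho\cup\{j\})$ with $j\in\tau$ cover $Y_\C(\rho)$. Their intersections are the complexes $Y_\C(\rho\cup\omega)$, which are empty or contractible by induction. The nerve is $\Lk_\rho(\Delta|_{\rho\cup\tau})$, which is contractible by hypothesis. The Nerve Lemma finishes the proof.
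\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Take $\Theta$ from Lemma~\ref{lem:critical}. Since $\Theta$ is saturated, $H=H(\Theta)$ is its set of heads. Let $\rho$ be its set of tails outside $H$, which is non-empty because $\Theta$ has no directed cycle. Put $\Phi'=\Theta$ for the first claim and $\Phi'=\Phi$ for the second. We show that $Y=Y_{\C(\Phi')}(\rho)$ has the cohomology of a sphere of dimension $e(\Theta)\ge0$. By Lemma~\ref{lem:trunk}, this suffices.

Consider the cube $Q=\{y\in[0,1]^n\mid y_i=1\text{ for }i\in\rho\}$ with its standard triangulation by chains. The smallest simplex containing a point $y$ has as its vertices the level sets $\{i\mid y_i\ge t\}$, for $0<t\le1$. A pseudo-monomial $f$ is non-zero on one of these level sets exactly when $y$ lies in
$$N_f=\Big\{y\in Q\ \Big|\ \min_{i\in\sigma(f)}y_i>\max_{j\in\tau(f)}y_j\Big\},$$
where an empty maximum is $0$. Hence $Y=Q\setminus N$, where $N=\bigcup_{f\in\Phi'}N_f$. Each $N_f$ is convex and open in $Q$. We compute the compactly supported cohomology $H_c^*$ of $N_\Psi=\bigcap_{f\in\Psi}N_f$ for every non-empty $\Psi\subseteq\Phi'$.

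\smallskip
\noindent\emph{Case 1: $\Psi\ne\Theta$.} Some neuron $i\notin\rho$ occurs in $\Psi$ only as a head or only as a tail. If $\Psi\subsetneq\Theta$, this is Lemma~\ref{lem:critical}. Otherwise take a private neuron of an element of $\Psi\setminus\Theta$. Project $N_\Psi$ along the coordinate $y_i$. The fibers all have the form $(a,1]$ if $i$ is a tail, and $[0,b)$ if $i$ is a head, where $a$ and $b$ are continuous in the other coordinates. So $N_\Psi$ is homeomorphic to the product of a locally compact space with a half-open interval, and $H^*_c(N_\Psi)=0$.

\smallskip
\noindent\emph{Case 2: $\Psi=\Theta$.} Each $j\in H$ is both a tail and a head, so $0<y_j<1$ on $N_\Theta$. Thus $N_\Theta$ is the product of an open convex subset of $\R^H$ with a closed cube in the coordinates outside $H\cup\rho$. It is non-empty: order $H$ so that tails precede heads, and assign decreasing values in $(0,1)$. Hence $H_c^*(N_\Theta)$ is $\Z$, concentrated in degree $|H|$.

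\smallskip
The Mayer--Vietoris spectral sequence of the open cover $\{N_f\}$,
$$E_1^{-p,q}=\bigoplus_{|\Psi|=p+1}H_c^q(N_\Psi)\ \Longrightarrow\ H_c^{q-p}(N),$$
therefore has a single non-zero term. So $H^*(Q,Y)=H_c^*(N)$ is $\Z$, concentrated in degree $|H|-|\Theta|+1=e(\Theta)+1$. This degree is positive, so $Y$ is non-empty. Since $Q$ is contractible, the reduced cohomology of $Y$ is $\Z$, concentrated in degree $e(\Theta)$.
\end{proof}

\section{Detecting convex codes}\label{sec:convex}

The proof of Theorem~\ref{thm:main} has two steps. Section~\ref{sec:layerings} shows that, without mixed cycles, each maximal codeword can be built up by switching blocks of neurons on or off. Section~\ref{sec:construction} turns these blocks into convex sets. We then prove Theorems~\ref{thm:main}--\ref{thm:exact} in Section~\ref{sec:proofs} and Theorem~\ref{thm:acyclic} in Section~\ref{sec:acyclic}.

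\subsection{Layerings}\label{sec:layerings}

\begin{definition}\label{def:layering}
A \emph{layering} of a codeword $c\in\C(\Phi)$ is an ordered partition $(B_1,\dots,B_s)$ of $[n]$ with the following properties.
\begin{enumerate}
\item[(L1)] Each block is contained in $c$ (an \emph{on block}) or disjoint from $c$ (an \emph{off block}).
\item[(L2)] For each $f\in\Phi$, the first block that contains a neuron of $f$ contains one whose factor in $f$ vanishes at $c$.
\end{enumerate}
\end{definition}

The neuron in (L2) is a head of $f$ if the block is on, and a tail of $f$ if the block is off. In Example~\ref{ex:first}, the maximal codewords $123$, $125$, $134$ and $45$ have the respective layerings
$$(45,\,123),\qquad(4,\,12,\,3,\,5),\qquad(5,\,13,\,2,\,4),\qquad(123,\,45).$$

Algebraically, the substitution $x_i\mapsto c_i$ for $i\in B_1$ sends each element of $\Phi$ to itself or to zero. The substitution for $B_2$ does the same to the surviving elements, and so on. Such substitutions are known in satisfiability theory as \emph{autarkies} \cite{Kullmann,MS}. Those with a constant value, as (L1) requires, correspond to the traps and siphons of Petri net theory \cite{Murata}, from which we took the word trap.

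\begin{lemma}\label{lem:layering}
If $\Phi$ has no mixed cycle, then every codeword of $\C(\Phi)$ has a layering. If the core of $\Phi$ has no mixed cycle, then every maximal codeword has a layering.
\end{lemma}

\begin{proof}
Suppose first that $\Phi$ has no mixed cycle, and let $c\in\C(\Phi)$. For each $f\in\Phi$, choose a neuron $v(f)$ whose factor in $f$ vanishes at $c$. Form a directed graph on $[n]$ with an arc $i\to v(f)$ whenever $i$ is a neuron of $f$ whose factor equals $1$ at $c$. Take the strongly connected components as blocks, ordered so that no arc leads to a later block.

To check (L2), let $B$ be the first block containing a neuron $i$ of $f$. If the factor of $i$ vanishes at $c$, we are done. Otherwise there is an arc $i\to v(f)$, so $v(f)$ lies in no later block. By the choice of $B$, it lies in $B$.

Suppose that (L1) fails. Then some arc within a component has exactly one endpoint in $c$. This arc lies on a simple directed circuit $i_1\to i_2\to\dots\to i_r\to i_1$. Let $f_k$ be an element giving the arc $i_{k-1}\to i_k$. The $f_k$ are distinct, because the neurons $v(f_k)=i_k$ are. At $c$, the factor of $i_k$ equals $0$ in $f_k$ and $1$ in $f_{k+1}$, so these factors are opposite. Thus $f_1,i_1,\dots,f_r,i_r$ is a cycle in $\Phi$.

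Choose $k$ such that exactly one of $i_{k-1},i_k$ lies in $c$. If $i_{k-1}\in c$, both are tails of $f_k$. If $i_k\in c$, both are heads of $f_k$. So the cycle is mixed, a contradiction.

For the second claim, let $T$ be the largest trap and $c$ a maximal codeword. Each element of $\Phi$ has a head in $T$ or no neuron in $T$. Hence $c\cup T$ is a codeword, and so $T\subseteq c$. Apply the first claim to the core and the word $c\setminus T$, on the neurons outside $T$. If $T\ne\emptyset$, put $T$ in front as an on block. It provides (L2) for every element outside the core.
\end{proof}

\subsection{From layerings to convex sets}\label{sec:construction}

The following criterion is more general than Theorem~\ref{thm:main}; see Example~\ref{ex:more}.

\begin{theorem}\label{thm:layering}
Suppose that every maximal codeword of $\C=\C(\Phi)$ has a layering. Then every code $\D$ with $\C\subseteq\D\subseteq\Delta(\C)$ is polytopal.
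\end{theorem}

The idea is to let the layerings compete. At each point of a simplex we give every block a strength, decreasing along each layering, and each neuron obeys the strongest block containing it. Condition (L2) ensures that the outcome is a codeword.

The difficulty is convexity. The strongest on block containing a neuron is found by taking a maximum, and a maximum of linear functions is convex where we need it to be concave. The next lemma shows that distorting the strengths by a bounded factor makes all such maxima concave at once.

\begin{lemma}\label{lem:concave}
Let $I$ be a set of size $N$. There are functions $a_t$ on $\R_{\ge0}^I$, for $t\in I$, such that
$$2^{-N}u_t\le a_t(u)\le u_t$$
and such that, for every $S\subseteq I$, the function $\max_{t\in S}a_t$ is a minimum of finitely many linear functions. (The empty maximum is $0$.)
\end{lemma}

\begin{proof}
For $W,S\subseteq I$, put
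$$\ell_W(u)=2^{-|W|}\sum_{t\in W}u_t,\qquad A_S(u)=\min_{W\supseteq S}\ell_W(u),$$
and let $a_t=A_{\{t\}}$. The two bounds are immediate, and $A_\emptyset=0$. It remains to show that
$$A_{S\cup S'}=\max(A_S,A_{S'}),$$
since then $\max_{t\in S}a_t=A_S$.

The inequality $\ge$ is clear. For the other, fix $u$, and let $W\supseteq S$ and $W'\supseteq S'$ attain the two minima. If one of $W,W'$ contains the other, the larger contains $S\cup S'$ and we are done. Otherwise $W\cup W'$ is strictly larger than both, and so
$$A_{S\cup S'}(u)\le\ell_{W\cup W'}(u)\le\tfrac12\ell_W(u)+\tfrac12\ell_{W'}(u)\le\max\big(A_S(u),A_{S'}(u)\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layering}]
We may assume $\D\neq\{\emptyset\}$. For each $c\in\D$, choose a maximal codeword $m(c)\supseteq c$ of $\C$ and a layering $(B_{c,1},B_{c,2},\dots)$ of $m(c)$. Let $I$ be the set of all indices $(c,k)$ of these blocks, and put $N=|I|$ and $M=2^{N+1}$. We work in the affine span of the simplex
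$$X=\Big\{y\in\R_{\ge0}^{\D}\ \Big|\ \sum_{c\in\D}y_c=1\Big\},$$
whose vertices we denote by $p_c$.

\medskip
\noindent\emph{Step 1: strengths.} Put $u_{c,k}(y)=M^{-k}y_c$. With $a_t$ as in Lemma~\ref{lem:concave}, define the \emph{strength} of the block $B_t$ at $y\in X$ by
$$s_t(y)=\begin{cases}a_t(u(y))&\text{if $B_t$ is an on block,}\\ u_t(y)&\text{if $B_t$ is an off block.}\end{cases}$$
If $y_c=0$, all blocks $B_{c,k}$ have strength $0$. If $y_c>0$, their strengths are positive and strictly decreasing in $k$, since
\begin{equation}\label{eq:decreasing}
s_{c,k}(y)\ge2^{-N}M^{-k}y_c>M^{-k-1}y_c\ge s_{c,k+1}(y).
\end{equation}
For each neuron $i$, define
$$g_i=\max\{s_t\mid B_t\text{ is on},\ i\in B_t\}-\max\{s_t\mid B_t\text{ is off},\ i\in B_t\}.$$
The first term is a minimum of linear functions by Lemma~\ref{lem:concave}, and the term subtracted is a maximum of linear functions. So $g_i$ is concave and piecewise linear on $X$.

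\medskip
\noindent\emph{Step 2: sign patterns are codewords.} We claim that for every $y\in X$, both
$$w^{>}(y)=\{i\mid g_i(y)>0\}\qquad\text{and}\qquad w^{\ge}(y)=\{i\mid g_i(y)\ge0\}$$
belong to $\C$. Fix $f\in\Phi$, and let $\mu>0$ be the greatest strength at $y$ of a block containing a neuron of $f$. Call such a block \emph{leading} if its strength is $\mu$.

By \eqref{eq:decreasing}, a leading block is the first in its own layering to contain a neuron of $f$. By (L2), it contains a tail of $f$ if it is off, and a head of $f$ if it is on. For every neuron $i$ of $f$, both maxima in the definition of $g_i(y)$ are at most $\mu$. This gives two facts.
\begin{enumerate}
\item[(a)] If some leading block is off, then $g_i(y)\le0$ for a tail $i$ of $f$. The inequality is strict if no leading block is on.
\item[(b)] If some leading block is on, then $g_j(y)\ge0$ for a head $j$ of $f$. The inequality is strict if no leading block is off.
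\end{enumerate}
So $f$ vanishes at $w^{>}(y)$: use (a) if some leading block is off, and the strict form of (b) otherwise. Likewise $f$ vanishes at $w^{\ge}(y)$: use (b) if some leading block is on, and the strict form of (a) otherwise. This proves the claim.

\medskip
\noindent\emph{Step 3: producing every codeword.} At the vertex $p_c$, only the blocks $B_{c,k}$ have positive strength. Hence $g_i(p_c)>0$ for $i\in m(c)$, and $g_i(p_c)<0$ for $i\notin m(c)$. Choose $\eta\in(\frac12,1)$ so that these strict signs persist on each corner $\{y\in X\mid y_c\ge\eta\}$. The corners are pairwise disjoint.

As in the monotonicity argument of \cite{CGIK}, we now cut each corner away from the fields that should avoid it. Let $h_i$ be the minimum of $g_i$ and the functions $\eta-y_c$ for all $c\in\D$ with $i\notin c$. Put
$$P_i=\{y\in X\mid h_i(y)\ge0\},\qquad U_i=\{y\in\Int X\mid h_i(y)>0\}.$$
Each $P_i$ is a polytope, and $U_i=\Int P_i$. Indeed, if $i$ lies in a codeword $c$, then $h_i(p_c)>0$, so the concave function $h_i$ cannot vanish at an interior point of $P_i$. If $i$ lies in no codeword, then $g_i<0$ on $X$ and both sets are empty.

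Consider the codeword that the sets $P_i$ assign to a point $y$. Outside $X$ it is $\emptyset$. In $X$ but outside the corners it is $w^{\ge}(y)\in\C$. In the corner of $c$ it is $m(c)$ or $c$, and it is $c$ when $y_c>\eta$. So the $P_i$ realize $\D$. The same reasoning, with $\Int X$ and $w^{>}$, shows that the $U_i$ realize $\D$.
\end{proof}

\subsection{Proofs of the cycle signatures}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The codes in question are polytopal by Lemma~\ref{lem:layering} and Theorem~\ref{thm:layering}. The core is computed in polynomial time as described after Definition~\ref{def:core}. It remains to test, for each $f$ in the core, whether a cycle of the core passes through two heads of $f$. We use the standard reduction of alternating path problems to matching.

Form a graph with vertices $i^+,i^-$ for each neuron $i$, and $g',g''$ for each element $g$ of the core. Include the edges $i^+i^-$ for all $i$, and $g'g''$ for all $g\ne f$. These edges form a matching that misses only $f'$ and $f''$. Next, join both $g'$ and $g''$ to $j^-$ for every head $j$ of $g$. If $g\ne f$, also join both to $i^+$ for every tail $i$ of $g$.

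An augmenting path from $f'$ to $f''$ visits each neuron and each element other than $f$ at most once. It passes between a head occurrence and a tail occurrence at each neuron, and it starts and ends through heads of $f$. So it gives a cycle of the required kind, and every such cycle gives an augmenting path. The existence of an augmenting path can be decided in polynomial time \cite{Edmonds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The new neuron $0$ is never a head, so it lies on no cycle. A mixed cycle in a reduction therefore gives one in $\Phi$. Hence (1) implies (2) and (3) by Theorem~\ref{thm:main}. Each of (2) and (3) implies (4), and (4) implies (1) by Lemma~\ref{lem:disconnect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:core}, condition (1) passes to subsets of $\Phi$. So (1) implies (2) by Theorem~\ref{thm:main}. The implications (2)$\Rightarrow$(3) and (2)$\Rightarrow$(4)$\Rightarrow$(5) are clear. If (1) fails, then by Lemma~\ref{lem:core} we may apply Proposition~\ref{prop:sphere} with $\Lambda$ equal to the core. It shows that (3) fails, and that (5) fails when every element has a private neuron.
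\end{proof}

\subsection{Codes without directed cycles}\label{sec:acyclic}

To prove Theorem~\ref{thm:acyclic}, we first show that finitely many points suffice to preserve a cover of a polytope.

\begin{lemma}\label{lem:witness}
Let a polytope $P$ be covered by finitely many convex sets $K_j$, $j\in\tau$, which are all open or all closed. For each non-empty face $G$ of $P$, including $P$ itself, and each non-empty $\omega\subseteq\tau$ with $G\cap K_\omega\ne\emptyset$, choose a point $q_{G,\omega}\in G\cap K_\omega$. Suppose that $P_j\subseteq K_j$ are polytopes with $q_{G,\omega}\in P_j$ whenever $j\in\omega$. Then the $P_j$ cover $P$.
\end{lemma}

\begin{proof}
Fix a face $G$. The families $\{G\cap K_j\}$ and $\{G\cap P_j\}$ have the same nerve, and the first covers $G$. By two applications of the Nerve Lemma, $W=G\cap\bigcup_jP_j$ is non-empty and contractible.

We show that $W=G$ by induction on $\dim G$. This is clear for a vertex. In general, $W$ contains the relative boundary $\partial G$ by induction. If $W$ missed a relative interior point of $G$, radial projection from that point would retract $W$ onto the sphere $\partial G$. This is impossible, since $W$ is contractible.
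\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
Clearly (3) implies (1) and (2). For the converse, let $K_1,\dots,K_n\subseteq\R^d$ be convex sets, all open or all closed, that realize $\C=\C(\Phi)$. Number the neurons so that tails precede heads. For each $c\in\C$, choose a point $p_c$ with codeword $c$.

\medskip
\noindent\emph{Step 1: polytopes.} We define polytopes $P_j\subseteq K_j$ for $j=1,\dots,n$ in turn. As soon as $P_i$ is defined for all tails $i$ of an element $f$, the polytope $P_{\sigma(f)}\subseteq K_{\sigma(f)}$ is covered by the sets $K_j$ with $j\in\tau(f)$. At that moment we choose points $q^f_{G,\omega}$ for this cover as in Lemma~\ref{lem:witness}. When we reach $j$, these points have been chosen for every $f$ with head $j$, and we put
$$P_j=\conv\big(\{p_c\mid j\in c\}\cup\{q^f_{G,\omega}\mid j\in\omega\}\big).$$
The $P_j$ satisfy \eqref{eq:RF}. For monomials this follows from $P_j\subseteq K_j$, and for the other elements it follows from Lemma~\ref{lem:witness}. Each $p_c$ still has codeword $c$. So the $P_j$ realize $\C$.

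\medskip
\noindent\emph{Step 2: stability.} Let $B=[-1,1]^d$. We put $Q_i=P_i+\varepsilon_iB$, choosing $\varepsilon_n\ge\dots\ge\varepsilon_1>0$ in this order. We require that $p_c\notin P_i+\varepsilon_nB$ whenever $i\notin c$.

When $\varepsilon_i$ is chosen, consider each $f$ whose last tail is $i$. The open set $\bigcup_{j\in\tau(f)}\Int Q_j$ is already defined, and it contains $P_{\sigma(f)}$. By compactness, it contains $\bigcap_{k\in\sigma(f)}(P_k+\varepsilon_iB)$ once $\varepsilon_i$ is small enough. In the end we have
$$Q_{\sigma(f)}\subseteq\bigcup_{j\in\tau(f)}\Int Q_j\qquad\text{for all }f\in\Phi,$$
together with $p_c\in\Int Q_i$ for $i\in c$, and $p_c\notin Q_i$ for $i\notin c$.

Let $Q_i^{+}$ be the set of points within distance $\delta$ of $Q_i$, and let $Q_i^{-}$ be the set of centers of closed $\delta$-balls contained in $Q_i$. By compactness again, for small $\delta>0$ we have $\bigcap_{i\in\sigma(f)}Q_i^{+}\subseteq\bigcup_{j\in\tau(f)}Q_j^{-}$ for all $f$. We may also assume that $p_c\in Q_i^-$ for $i\in c$, and $p_c\notin Q_i^+$ for $i\notin c$. Then any sets $V_i$ with $Q_i^-\subseteq V_i\subseteq Q_i^+$ realize $\C$.

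A convex set $V_i$ at Hausdorff distance less than $\delta$ from $Q_i$ satisfies both inclusions. The second is clear. For the first, separation shows that a closed $\delta$-ball centered outside $V_i$ contains a point at distance at least $\delta$ from $V_i$, and so is not contained in $Q_i$. This proves (3).

\medskip
\noindent\emph{Step 3: decidability.} All polytopes in Step 1 lie in the affine span of the points $p_c$, which has dimension less than $2^n$. A bound on the numbers of vertices of $P_1,\dots,P_{j-1}$ gives a computable bound on the numbers of faces of their intersections. Since $|\Phi|\le3^n$, it also gives one on the number of vertices of $P_j$. By induction, every $P_j$ has at most $v(n)$ vertices, for a computable function $v$.

Thus $\C$ is convex if and only if it is realized in $\R^{2^n}$ by polytopes with at most $v(n)$ vertices each. As in the planar case \cite{BJ}, this condition is a first-order sentence over the real numbers, and so it is decidable by Tarski's theorem \cite{Tarski}.
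\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{table:signatures} lists the signatures proved above. The examples that follow describe some general families to which they apply.

\begin{table}[!ht]
\begin{center}
\begin{small}
\begin{tabular}{p{3.1in} c p{2.5in}}
\toprule
Algebraic signature of $\Phi$ & & Property of $\C(\Phi)$\\
\midrule
no mixed cycle in the core & $\Rightarrow$ & convex and closed convex\\
\midrule
every maximal codeword has a layering & $\Rightarrow$ & convex and closed convex\\
\midrule
every element has a private neuron, and some saturated subset has a cycle but no directed cycle & $\Rightarrow$ & non-convex (local obstruction)\\
\midrule
no directed cycle & $\Rightarrow$ & open, closed and polytope convexity agree and are decidable\\
\bottomrule
\end{tabular}
\end{small}
\caption{Signatures of convex and non-convex codes. Here $\Phi$ is any set of pseudo-monomials defining the code, such as its canonical form.}
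\label{table:signatures}
\end{center}
\end{table}

\begin{example}[Coupling intersections and unions]\label{ex:coupling}
Partition the neurons into sets $A$ and $B$. Suppose that each element of $\Phi$ is of one of two kinds:
\begin{enumerate}
\item[(i)] all of its neurons are in $A$, and it has at most one head; or
\item[(ii)] all of its heads are in $B$, and at most one of its tails is in $B$.
\end{enumerate}
Elements of the first kind impose an arbitrary $\cap$-complete code on $A$. Those of the second kind impose covering relations on $B$, of any size, which may depend on which neurons of $A$ are active. Example~\ref{ex:first} is of this form, with $A=45$ and $B=123$.

Suppose that a cycle uses a neuron of $A$. The adjacent element with this neuron as a head is of kind (i), so the cycle continues through a tail in $A$. Repeating this around the cycle shows that it is directed. A cycle using only neurons of $B$ cannot pass through two tails of one element, so it is directed too. Hence every such code is convex and closed convex.
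\end{example}

\begin{example}[Exchanging activity and silence]\label{ex:flip}
Let $\E$ be $\cap$-complete, and let $F\in\E$. Suppose that each cycle of $\CF(J_\E)$ has all or none of its neurons in $F$. The substitution $x_i\mapsto1-x_i$ for $i\in F$ turns $\CF(J_\E)$ into a set defining the code of symmetric differences
$$\{c\,\triangle\,F\mid c\in\E\}.$$
The substitution preserves cycles. They were all directed, and by the hypothesis on $F$ they remain so. The new code is therefore convex.

Some hypothesis on $F$ is needed. Flipping neuron $1$ in $\{x_3x_1(1-x_2),\ x_3x_2(1-x_1)\}$ gives $\{x_3(1-x_1)(1-x_2),\ x_1x_2x_3\}$, which forces $U_3$ to be disconnected.
\end{example}

\begin{example}[Layerings in the presence of a mixed cycle]\label{ex:more}
Let
$$\Phi=\{x_3(1-x_1)(1-x_2),\ x_1x_2(1-x_3),\ x_1x_4,\ x_2x_5,\ x_3x_6\}.$$
This set is its own core, and its first two elements form a mixed cycle through the neurons $1$ and $2$. The maximal codewords are $123$, $135$, $234$, $156$, $246$ and $456$. They have the respective layerings
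$$(456,123),\quad(46,13,2,5),\quad(56,23,1,4),\quad(234,156),\quad(135,246),\quad(123,456).$$
So the code is convex by Theorem~\ref{thm:layering}, although it omits $135\cap234=3$ and is not max $\cap$-complete.
\end{example}

\begin{example}[Intermediate homology]\label{ex:spheres}
Let $\tau$ be the disjoint union of sets $\tau_1,\dots,\tau_k$, each of size at least two, with $1\notin\tau$. Put
$$\Theta=\Big\{x_1\prod_{j\in\tau}(1-x_j),\ \prod_{j\in\tau_1}x_j,\ \dots,\ \prod_{j\in\tau_k}x_j\Big\}.$$
This set satisfies the conclusion of Lemma~\ref{lem:critical}, with $e(\Theta)=|\tau|-k-1$. The link of neuron $1$ is the join of the boundaries of $k$ simplices, a sphere of exactly this dimension. For $k=1$ it is the hollow simplex of signature A-4 in \cite{signatures}. For $k\ge2$ its dimension lies strictly between $0$ and $|\tau|-2$.
\end{example}

We close with a question. The set $\Phi$ in Example~\ref{ex:both} is only part of a canonical form. If no subset of the \emph{full} canonical form $\CF(J_\C)$ defines a code with a local obstruction, must $\C$ be convex? Theorem~\ref{thm:exact} gives a positive answer when the core of $\CF(J_\C)$ has no directed cycle. We do not know the answer in general.

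\begin{thebibliography}{99}
\small

\bibitem{four} S.~Ahmed, N.~Crepeau, G.~Flores, O.~Isekenegbe, D.~Perez and A.~Shiu. Convexity of neural codes with four maximal codewords. arXiv:2510.20323.

\bibitem{Bjorner} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}, Elsevier, 1995.

\bibitem{BJ} B.~Bukh and R.~A.~Jeffs. Planar convex codes are decidable. \emph{SIAM J. Discrete Math.} 37, 2023.

\bibitem{CFS} A.~Chen, F.~Frick and A.~Shiu. Neural codes, decidability, and a new local obstruction to convexity. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.

\bibitem{CGIK} J.~Cruz, C.~Giusti, V.~Itskov and B.~Kronholm. On open and closed convex codes. \emph{Discrete Comput. Geom.} 61, 2019.

\bibitem{MRC} C.~Curto, E.~Gross, J.~Jeffries, K.~Morrison, M.~Omar, Z.~Rosen, A.~Shiu and N.~Youngs. What makes a neural code convex? \emph{SIAM J. Appl. Algebra Geom.} 1, 2017.

\bibitem{signatures} C.~Curto, E.~Gross, J.~Jeffries, K.~Morrison, Z.~Rosen, A.~Shiu and N.~Youngs. Algebraic signatures of convex and non-convex codes. \emph{J. Pure Appl. Algebra} 223, 2019. arXiv:1807.02741.

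\bibitem{neural-ring} C.~Curto, V.~Itskov, A.~Veliz-Cuba and N.~Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bull. Math. Biol.} 75, 2013.

\bibitem{Edmonds} J.~Edmonds. Paths, trees, and flowers. \emph{Canad. J. Math.} 17, 1965.

\bibitem{no-go} C.~Giusti and V.~Itskov. A no-go theorem for one-layer feedforward networks. \emph{Neural Comput.} 26, 2014.

\bibitem{sunflowers} R.~A.~Jeffs. Sunflowers of convex open sets. \emph{Adv. in Appl. Math.} 111, 2019.

\bibitem{JN} R.~A.~Jeffs and I.~Novik. Convex union representability and convex codes. \emph{Int. Math. Res. Not.}, 2021. arXiv:1808.03992.

\bibitem{three} K.~Johnston, A.~Shiu and C.~Spinner. Neural codes with three maximal codewords: convexity and minimal embedding dimension. arXiv:2008.13192.

\bibitem{Kullmann} O.~Kullmann. Investigations on autark assignments. \emph{Discrete Appl. Math.} 107, 2000.

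\bibitem{KLR} A.~Kunin, C.~Lienkaemper and Z.~Rosen. Oriented matroids and combinatorial neural codes. \emph{Comb. Theory} 3, 2023.

\bibitem{LSW} C.~Lienkaemper, A.~Shiu and Z.~Woodstock. Obstructions to convexity in neural codes. \emph{Adv. in Appl. Math.} 85, 2017.

\bibitem{wheels} L.~F.~Matusevich, A.~Ruys de Perez and A.~Shiu. Wheels: a new criterion for non-convexity of neural codes. arXiv:2108.04995.

\bibitem{MS} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Appl. Math.} 10, 1985.

\bibitem{Murata} T.~Murata. Petri nets: properties, analysis and applications. \emph{Proc. IEEE} 77, 1989.

\bibitem{factor} A.~Ruys de Perez, L.~F.~Matusevich and A.~Shiu. Neural codes and the factor complex. \emph{Adv. in Appl. Math.} 114, 2020.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

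\end{thebibliography}

\end{document}
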